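\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\blambda}{\boldsymbol{\Lambda}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\tA}{\widetilde{\boldsymbol{A}}}
\newcommand{\bL}{\boldsymbol{\mathcal L}}
\newcommand{\mL}{\bar{\mathcal L}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\R}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Tr}{\operatorname{Tr}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Prp}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
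\allowdisplaybreaks

\title{A Short Proof of the Steady-State Bound for Graph Learning from Social Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that perform adaptive social learning reveal their network through the beliefs they exchange. Shumovskaia, Ntemos, Vlaski, and Sayed bounded the mean-square deviation of an online estimator of this network, assuming that the estimation error becomes independent of the data. We give a shorter proof. Once a multiple of the identity is subtracted from the Gram matrix of the error, the gradient noise drops out of the recursion. Under the independence assumption the bound then follows in one step, and it improves by the condition number of the problem. Four scalar recursions show that the assumption can be removed altogether. We also treat the case in which the true hypothesis is estimated by a majority vote, and we correct a transposition in the original constant.
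\end{abstract}

\section{Introduction}
In \textit{social learning}, networked agents test hypotheses by combining private observations with the opinions of their neighbors. The adaptive protocol of~\cite{asl} discounts old information, so the beliefs keep fluctuating, and these fluctuations carry information about the graph. Shumovskaia, Ntemos, Vlaski, and Sayed~\cite{source} proposed a stochastic gradient algorithm with step-size $\mu$ that recovers the combination weights from the public beliefs. Their main result is an explicit $O(\mu)$ bound on its steady-state mean-square deviation (MSD).

The proof in~\cite{source} occupies four appendices. It bounds the log-beliefs through the Perron vector, shows that the risk is strongly convex, and expands the second moments as a double series. It then centers the error recursion at the mean Hessian and estimates the contraction and the noise separately. It also relies on a \textit{separation principle}, which treats the estimation error as independent of the current beliefs. The later work~\cite{influencers} retains this principle.

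In this work, we use the fact that the contraction and the noise are governed by the same random matrix. They can be cancelled against each other before averaging over the beliefs (Lemma~\ref{lem:shift}). With the separation principle, one further inequality completes the proof (Proposition~\ref{prp:sep}). Without it, the same inequality holds up to an error that we estimate directly (Theorem~\ref{thm:main}). Neither argument needs the Perron vector, the risk function, or a formula for the moments.

Several ingredients have precedents. It is classical that the error covariance of the least-mean-squares (LMS) filter is close to a multiple of the identity~\cite{sayed}. The closest result to Lemma~\ref{lem:shift} is that of Jain \textit{et al.}~\cite[Lemma 5]{jain}, who dominate the stationary covariance by such a multiple for i.i.d.\ data, using a series of linear operators. The study of LMS without independence goes back to~\cite{mazo,macchi}, and conditional excitation is a standard route to stability~\cite{guo}. For linear recursions with Markovian data, Srikant and Ying~\cite{srikant} obtain an MSD of order $\mu\log(1/\mu)$, and Huo, Chen, and Xie~\cite{huo} expand the bias in powers of $\mu$ under uniform ergodicity; see also~\cite{lauand}. We measure dependence with Lipschitz test functions, following Dedecker and Prieur~\cite{dedecker}. None of these results is used in our proofs.

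Section~\ref{sec:model} recalls the model, and Section~\ref{sec:inverse} states the bound to be proved. Section~\ref{sec:perf} establishes it, first for a known and then for an estimated true state.

\section{Social Learning Model}
\label{sec:model}
A set $\mathcal N$ of $N$ agents seeks the true hypothesis $\theta^\star$ in a set $\Theta=\{\theta_0,\dots,\theta_M\}$, where $M\geq1$. At time $i\geq1$, agent $k$ observes $\bm\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$, independently over time and across agents. Fix $\delta\in(0,1)$ and write $\rho\triangleq1-\delta$. The public and private beliefs are the probability vectors on $\Theta$ defined by~\cite{asl}
\begin{align}
\bm\psi_{k,i}(\theta)&\propto L_k^\delta(\bm\zeta_{k,i}|\theta)\,\bm\mu_{k,i-1}^{\rho}(\theta),\label{eq:adapt}\\
\bm\mu_{k,i}(\theta)&\propto\prod_{\ell\in\mathcal N}\bm\psi_{\ell,i}^{a_{\ell k}}(\theta).\label{eq:combine}
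\end{align}
The hidden \textit{combination matrix} $A_\star=[a_{\ell k}]$ is nonnegative, and its columns sum to one. The following conditions are those of~\cite{source}.

\begin{Asm}[\bf Positive initial beliefs]\label{asm:init}
The initial beliefs $\bm\psi_{k,0}(\theta)$ are given positive numbers.\footnote{If the private beliefs are initialized instead, condition on the first observations and start the clock one step later. Our constants depend on the initial values only through upper bounds.}
\end{Asm}
\begin{Asm}[\bf Strongly-connected network]\label{asm:net}
The graph of $A_\star$ is strongly connected and has a self-loop.
\end{Asm}
\begin{Asm}[\bf Identifiability]\label{asm:id}
For each $\theta\neq\theta^\star$, the distributions $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta^\star)$ differ for some $k$.
\end{Asm}
\begin{Asm}[\bf Bounded likelihoods]\label{asm:bdd}
For some $b>0$, all ratios satisfy $|\log(L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\leq b$.
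\end{Asm}
\noindent We enlarge $b$ so that it also bounds the initial log-belief ratios. Assumptions~\ref{asm:net} and~\ref{asm:id} are needed only in Section~\ref{sec:vote}.

Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\bY\|_{L^2}^2\triangleq\bE\|\bY\|^2$, and $\preceq$ is the positive semi-definite order. We write $\bE_i$ for expectation given the observations up to time $i$. A sequence is \textit{adapted} if its $i$-th term is determined by those observations.

\section{Inverse Modeling Problem}
\label{sec:inverse}
\subsection{Likelihood and Belief Ratios}
Define the $N\times M$ matrices
\begin{align*}
[\blambda_i]_{k,j}\triangleq\log\frac{\bm\psi_{k,i}(\theta_0)}{\bm\psi_{k,i}(\theta_j)},\quad
[\bL_i]_{k,j}\triangleq\log\frac{L_k(\bm\zeta_{k,i}|\theta_0)}{L_k(\bm\zeta_{k,i}|\theta_j)}.
\end{align*}
Taking logarithms in (\ref{eq:adapt})--(\ref{eq:combine}) gives
\begin{align}
\blambda_{i+1}=\rho A_\star^\bT\blambda_i+\delta\bL_{i+1}.\label{eq:ar}
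\end{align}
The matrices $\bL_i$ are i.i.d. We denote their mean by $\mL$ and set
\begin{align}
\R&\triangleq\bE(\bL_i-\mL)^\bT(\bL_i-\mL),\\
\R'&\triangleq\bE(\bL_i-\mL)(\bL_i-\mL)^\bT.
\end{align}
Our last condition is Assumption~6 of~\cite{source}.
\begin{Asm}[\bf Positive-definite second moments]\label{asm:pd}
The matrix $\bE\bL_i\bL_i^\bT$ is positive-definite.
\end{Asm}

Equip the cube $\mathcal Q\triangleq[-b,b]^{N\times M}$ with the largest-entry norm, and let $\Lip(g)$ be the Lipschitz constant of a function $g:\mathcal Q\to\mathbb R$. Put $K\triangleq NMb^2$ and
\begin{align*}
H(x)&\triangleq\rho^2xx^\bT,\qquad \bH_i\triangleq H(\blambda_i),\\
(\cT g)(x)&\triangleq\bE\, g(\rho A_\star^\bT x+\delta\bL_1).
\end{align*}

\begin{Lem}[\bf Log-belief properties]\label{lem:basic}
Under Assumptions~\ref{asm:init}, \ref{asm:bdd}, and~\ref{asm:pd}:
\begin{enumerate}
\item[(a)] $\blambda_i\in\mathcal Q$, and hence $0\preceq\bH_i\preceq KI$.
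\item[(b)] For Lipschitz $g$, we have $\Lip(\cT g)\leq\rho\Lip(g)$, and the limit $\pi(g)\triangleq\lim_i\bE g(\blambda_i)$ exists.
\item[(c)] $\bE_i\bH_{i+1}\succeq\nu_0I$, where $\nu_0\triangleq\rho^2\delta^2\lambda_{\min}(\R')>0$.
\end{enumerate}
\end{Lem}
\begin{proof}
The rows of $A_\star^\bT$ are probability vectors, so $x\mapsto\rho A_\star^\bT x+\delta\bL_1$ is a $\rho$-contraction of $\mathcal Q$ into itself. This gives (a) and the first part of (b). The intervals $[\min\cT^ig,\max\cT^ig]$ contain $\bE g(\blambda_i)$, are nested, and have length at most $2b\rho^i\Lip(g)$, so the limit exists.

The inequality in (c) follows from (\ref{eq:ar}). The matrix $\R'$ is diagonal because the agents' observations are independent. If its $k$-th diagonal entry vanished, the likelihoods of agent $k$ would be proportional, and therefore equal. Row $k$ of $\bL_i$ would then be zero, contrary to Assumption~\ref{asm:pd}.
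\end{proof}

We apply $\pi$ entrywise to matrices. As a limit of expectations, it preserves $\preceq$. Let $\nu$ and $\kappa$ be the smallest and largest eigenvalues of $\pi(H)=\rho^2\lim_i\bE\blambda_i\blambda_i^\bT$. Then $0<\nu_0\leq\nu\leq\kappa\leq K$.

\subsection{Problem Statement}
An observer who knows $\theta^\star$ can compute $\mL$. Starting from a fixed $\bA_0$, the algorithm of~\cite{source} is
\begin{align}
\bA_{i+1}=\bA_i+\mu\rho\blambda_i\big(\blambda_{i+1}-\rho\bA_i^\bT\blambda_i-\delta\mL\big)^\bT.\label{eq:alg}
\end{align}
By (\ref{eq:ar}), the error $\tA_i\triangleq A_\star-\bA_i$ satisfies
\begin{align}
\tA_{i+1}=\bP_i\tA_i-\mu\bS_{i+1},\label{eq:err}
\end{align}
where
\begin{align*}
\bP_i\triangleq I-\mu\bH_i,\qquad\bS_{i+1}\triangleq\rho\delta\blambda_i(\bL_{i+1}-\mL)^\bT.
\end{align*}
Theorem~1 of~\cite{source} asserts that for small $\mu$, after an exponentially decaying transient,
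\begin{align}
\limsup_{i\to\infty}\bE\|\tA_i\|^2\leq\frac{\mu^2\gamma}{1-\alpha}=O(\mu),\label{eq:goal}
\end{align}
where
\begin{align}
\alpha=1-2\mu\nu+O(\mu^2),\qquad\gamma=\delta^2\kappa N\lambda_{\max}(\R).\label{eq:const}
\end{align}

\begin{Rem}\label{rem:typo}
The statement in~\cite{source} prints $\R'$ in place of $\R$. Its proof, however, forms the product $\blambda_i\R\blambda_i^\bT$, which requires the $M\times M$ matrix. The correction is necessary, since Appendix~\ref{app:extra} shows that (\ref{eq:goal}) can fail with $\R'$. Because $\lambda_{\max}(\R)\leq\Tr\R=\Tr\R'\leq N\lambda_{\max}(\R')$, one may keep $\R'$ at the price of a factor $N$.
\end{Rem}

\section{Steady-State Performance}
\label{sec:perf}
From now on, Assumptions~\ref{asm:init}, \ref{asm:bdd}, and~\ref{asm:pd} are in force and $0<\mu\leq1/K$.

\subsection{Cancelling the Noise}
Define
\begin{align}
c\triangleq\frac{\mu\delta^2\lambda_{\max}(\R)}{2-\mu K},\qquad\alpha_0\triangleq1-\mu(2-\mu K)\nu,
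\end{align}
so that $0\leq\alpha_0<1$ and
\begin{align}
Nc=\frac{\nu}{\kappa}\cdot\frac{\mu^2\gamma}{1-\alpha_0}.\label{eq:Nc}
\end{align}
We follow the shifted Gram matrix and the excess of its mean:
\begin{align*}
\bF_i\triangleq\tA_i\tA_i^\bT-cI,\qquad z_i\triangleq\max\{0,\lambda_{\max}(\bE\bF_i)\}.
\end{align*}
Taking traces gives
\begin{align}
\bE\|\tA_i\|^2\leq Nc+Nz_i,\label{eq:trace}
\end{align}
so it suffices to show that $z_i$ becomes small.

\begin{Lem}[\bf Noise cancellation]\label{lem:shift}
For all $i\geq0$,
\begin{align}
\bE_i\bF_{i+1}\preceq\bP_i\bF_i\bP_i.
\end{align}
\end{Lem}
\begin{proof}
Since $\bH_i^2\preceq K\bH_i$,
\begin{align}
\bP_i^2\preceq I-\mu(2-\mu K)\bH_i.\label{eq:P2}
\end{align}
Moreover, $\bE_i\bS_{i+1}=0$ and $\bE_i\bS_{i+1}\bS_{i+1}^\bT=\rho^2\delta^2\blambda_i\R\blambda_i^\bT$. Hence, by (\ref{eq:err}),
\begin{align}
&\bE_i\bF_{i+1}-\bP_i\bF_i\bP_i=\mu^2\rho^2\delta^2\blambda_i\R\blambda_i^\bT-c(I-\bP_i^2)\nonumber\\
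&\qquad\preceq\big(\mu^2\delta^2\lambda_{\max}(\R)-c\mu(2-\mu K)\big)\bH_i,\label{eq:cancel}
\end{align}
which is zero by the choice of $c$.
\end{proof}

The separation principle~\cite[Assumption 5]{source} is used there to factor expectations as though $\tA_i$ and $\blambda_i$ were independent. Granting the same step, we can finish at once.

\begin{Prp}[\bf Performance under separation]\label{prp:sep}
If $\tA_i$ and $\blambda_i$ are independent for large $i$, then $z_i\to0$ exponentially fast, and (\ref{eq:goal}) holds with $\alpha=\alpha_0$.
\end{Prp}
\begin{proof}
By Lemma~\ref{lem:shift}, independence, and (\ref{eq:P2}),
\begin{align}
\bE\bF_{i+1}\preceq\bE\big[\bP_i(\bE\bF_i)\bP_i\big]\preceq z_i\bE\bP_i^2\preceq(\alpha_0+o(1))z_iI.\label{eq:oneline}
\end{align}
Thus $z_{i+1}\leq(\alpha_0+o(1))z_i$. Now use (\ref{eq:Nc}) and (\ref{eq:trace}).
\end{proof}

\subsection{Removing the Separation Principle}
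Independence is an idealization, since $\tA_i$ and $\blambda_i$ both depend on $\bL_i$. Two short lemmas replace it. The first keeps the error bounded, and it will also handle the majority vote. Let $q\triangleq1-\mu\nu_0/2$.

\begin{Lem}[\bf Stability]\label{lem:stab}
Suppose that adapted sequences satisfy $\bY_{i+1}=\bP_i\bY_i+\mu\bV_{i+1}$, with $\|\bV_i\|_{L^2}\leq w$ for $i>j$. Then, for $i\geq j$,
\begin{align}
\|\bY_{i+1}\|_{L^2}\leq q^{i-j}\|\bY_j\|_{L^2}+3w/\nu_0.
\end{align}
\end{Lem}
\begin{proof}
The sequence $\bU_i\triangleq\bP_i\bY_i$ is adapted, and $\bU_{i+1}=\bP_{i+1}(\bU_i+\mu\bV_{i+1})$. We have $0\preceq\bP_i\preceq I$, and $\bE_i\bP_{i+1}^2\preceq q^2I$ by (\ref{eq:P2}) and Lemma~\ref{lem:basic}(c). Thus $\|\bU_{i+1}\|_{L^2}\leq q\|\bU_i\|_{L^2}+\mu w$, which gives $\|\bU_i\|_{L^2}\leq q^{i-j}\|\bY_j\|_{L^2}+2w/\nu_0$. Finally, $\bY_{i+1}=\bU_i+\mu\bV_{i+1}$ and $\mu\leq1/\nu_0$.
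\end{proof}

The second lemma concerns the error made by factoring an expectation. For a random matrix $\bY$, define the seminorm
\begin{align}
d_i(\bY)\triangleq\sup_{\Lip(g)\leq1}\big\|\bE[\bY g(\blambda_i)]-\pi(g)\,\bE\bY\big\|.
\end{align}

\begin{Lem}[\bf Approximate separation]\label{lem:dep}
We have $d_i(\bY)\leq2b\,\bE\|\bY\|$. For an integrable adapted sequence,
\begin{align}
d_{i+1}(\bY_{i+1})\leq\rho\,d_i(\bY_i)+d_{i+1}(\bY_{i+1}-\bY_i).
\end{align}
\end{Lem}
\begin{proof}
The first claim holds because $|g-\pi(g)|\leq2b$. Next, $\bE[\bY_ig(\blambda_{i+1})]=\bE[\bY_i(\cT g)(\blambda_i)]$ and $\pi(g)=\pi(\cT g)$. Lemma~\ref{lem:basic}(b) therefore gives $d_{i+1}(\bY_i)\leq\rho\,d_i(\bY_i)$, and the triangle inequality completes the proof.
\end{proof}

In words, a slowly moving sequence is nearly independent of the beliefs. Below, $C$ denotes a constant that may change from line to line but does not depend on $i$ or $\mu$. It depends only on $N$, $M$, $b$, $\|\tA_0\|$, and, polynomially, on $1/\delta$ and $1/\nu_0$.

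\begin{Thm}[\bf Steady-state performance]\label{thm:main}
Under Assumptions~\ref{asm:init}, \ref{asm:bdd}, and~\ref{asm:pd}, for $0<\mu\leq\delta/(4K)$ and all $i\geq0$,
\begin{align}
\bE\|\tA_i\|^2\leq Nc+C\mu^2+C\alpha_0^i.\label{eq:main}
\end{align}
In particular, (\ref{eq:goal})--(\ref{eq:const}) hold, even with $\gamma$ replaced by $(\nu/\kappa)\gamma$.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{Rem}\label{rem:sharp}
As in the proof given in~\cite{source}, exponential convergence refers here to the transient term of the bound. In fact the MSD itself converges exponentially fast, and for two hypotheses its limit equals $Nc+O(\mu^2)$. The leading term of (\ref{eq:main}) is then exact. See Appendix~\ref{app:extra}.
\end{Rem}

\subsection{True State Learning}
\label{sec:vote}
When $\theta^\star$ is unknown, the Online Graph Learning (OGL) algorithm of~\cite{source} takes a majority vote $\widehat{\bm\theta}_i$ among the maximizers of the beliefs $\bm\psi_{k,i}$. Let $\bar{\bL}_i$ be the mean log-likelihood matrix computed under the hypothesis $\widehat{\bm\theta}_i$. Its entries lie in $[-b,b]$. The OGL iterates $\bA_i'$ start from $\bA_0$ and follow (\ref{eq:alg}) with $\bar{\bL}_{i+1}$ in place of $\mL$.

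The error probability of adaptive social learning is known to decay exponentially in $1/\delta$~\cite{asl}. A crude version of this fact is enough for us.

\begin{Lem}[\bf Majority vote error]\label{lem:vote}
Under Assumptions~\ref{asm:init}--\ref{asm:bdd}, there is $\omega>0$ with the following property. For every sufficiently small $\delta$, there is a time $j$ such that
\begin{align}
\mathbb P(\widehat{\bm\theta}_i\neq\theta^\star)\leq NMe^{-4\omega/\delta},\qquad i>j.
\end{align}
\end{Lem}
\begin{proof}
See Appendix~\ref{app:vote}.
\end{proof}

\begin{Thm}[\bf Steady-state performance of OGL]\label{thm:ogl}
Under Assumptions~\ref{asm:init}--\ref{asm:pd}, for sufficiently small $\delta$, all $\mu\leq1/K$, and all $i>j$,
\begin{align}
\bE\|\bA_i'-\bA_i\|^2\leq e^{-3\omega/\delta}+Cq^{2(i-j)}.\label{eq:compare}
\end{align}
If $e^{-\omega/\delta}\leq\mu\leq\delta/(4K)$, the MSD of OGL is at most $Nc+C\mu^2$ plus an exponentially decaying transient. It therefore satisfies (\ref{eq:goal})--(\ref{eq:const}).
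\end{Thm}
\begin{proof}
The difference $\bY_i=\bA_i'-\bA_i$ obeys the recursion of Lemma~\ref{lem:stab} with $\bV_{i+1}=\rho\delta\blambda_i(\mL-\bar{\bL}_{i+1})^\bT$. This matrix has norm at most $2K$, so $\|\bY_j\|_{L^2}\leq C$. It vanishes when the vote is correct, so after time $j$ we may take $w=2K\sqrt{NM}e^{-2\omega/\delta}$. Since $\nu_0$ is of order $\delta^2$, we have $2(3w/\nu_0)^2\leq e^{-3\omega/\delta}$ for small $\delta$. This proves (\ref{eq:compare}). The second claim follows from (\ref{eq:main}), the inequality $e^{-3\omega/\delta}\leq\mu^3$, and
\begin{align}
\|A_\star-\bA_i'\|^2\leq(1+\mu)\|\tA_i\|^2+(1+\mu^{-1})\|\bY_i\|^2.\label{eq:young}
\end{align}
The term $C\mu^2$ is absorbed into $\alpha$ as in (\ref{eq:alpha}) below.
\end{proof}

\begin{Rem}
Theorem~2 of~\cite{source} takes $\delta\to0$ and $\mu$ small without relating them, and its proof neglects the wrong votes. The condition $\mu\geq e^{-\omega/\delta}$ makes that step precise. If the separation principle is granted for (\ref{eq:alg}), as it is in~\cite{source}, one may also fix any $\mu\leq1/K$ and let $\delta\to0$. Proposition~\ref{prp:sep}, (\ref{eq:compare}), and (\ref{eq:young}) then bound the steady-state MSD of OGL by $(1+2\mu)Nc$ for all small $\delta$, which again gives (\ref{eq:goal}).
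\end{Rem}

\section{Conclusions}
The steady-state bound for online graph learning follows from one matrix inequality, in which the gradient noise cancels against the contraction. This argument removes the condition number $\kappa/\nu$ from the bound. Because the log-beliefs forget their past geometrically, dropping the separation principle costs only $O(\mu^2)$. It would be natural to try the same approach on the algorithm of~\cite{influencers}, which estimates the mean likelihood matrix from the beliefs.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\beta\triangleq1-\mu\nu$ and
\begin{align*}
e_i\triangleq\|\bE\tA_i\|,\qquad u_i\triangleq d_i(\tA_i),\qquad v_i\triangleq d_i(\bF_i).
\end{align*}
Since $\|\bS_i\|\leq2K$, Lemma~\ref{lem:stab} gives $\bE\|\tA_i\|^2\leq C$. Also $c\leq C\mu$. Hence $e_i$, $z_i$, $u_i$, and $v_i$ are all at most $C$. We claim that
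\begin{align}
e_{i+1}&\leq\beta e_i+C\mu u_i,\label{eq:e}\\
z_{i+1}&\leq\alpha_0z_i+C\mu v_i,\label{eq:z}\\
u_{i+1}&\leq\rho u_i+C\mu,\label{eq:u}\\
v_{i+1}&\leq\rho v_i+C\mu(\mu+z_i+e_i+u_i).\label{eq:v}
\end{align}

For (\ref{eq:e}), note that $\bE\tA_{i+1}=\bE\tA_i-\mu\bE[\bH_i\tA_i]$. The entries of $H$ are Lipschitz on $\mathcal Q$, so replacing $\bH_i$ by $\pi(H)$ costs at most $C\mu u_i$.

For (\ref{eq:z}), each entry of $(\bP_i\bF_i\bP_i-\bF_i)/\mu$ is a linear combination of the entries of $\bF_i$, with coefficients that are $C$-Lipschitz functions of $\blambda_i$. Writing $P\triangleq I-\mu H$, we obtain as in (\ref{eq:oneline})
\begin{align*}
\bE\bF_{i+1}\preceq\pi\big(P(\bE\bF_i)P\big)+C\mu v_iI\preceq(\alpha_0z_i+C\mu v_i)I.
\end{align*}

Inequality (\ref{eq:u}) follows from Lemma~\ref{lem:dep}, because $\bE\|\tA_{i+1}-\tA_i\|\leq C\mu$.

For (\ref{eq:v}), we use Lemma~\ref{lem:dep} again. By (\ref{eq:err}), the increment $\bF_{i+1}-\bF_i$ equals $-\mu(\tA_i\bS_{i+1}^\bT+\bS_{i+1}\tA_i^\bT)$ plus a remainder of norm at most $C\mu(\mu+\|\tA_i\|^2)$. By (\ref{eq:trace}), the remainder contributes at most $C\mu(\mu+z_i)$. For the other part, take $g$ with $\Lip(g)\leq1$ and subtract a constant so that $\pi(g)=0$. Conditioning on time $i$ gives
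\begin{align*}
&\bE\big[\tA_i\bS_{i+1}^\bT g(\blambda_{i+1})\big]=\bE\big[\tA_iG(\blambda_i)\big],\\
&G(x)\triangleq\rho\delta\,\bE\big[(\bL_1-\mL)x^\bT g(\rho A_\star^\bT x+\delta\bL_1)\big].
\end{align*}
The entries of $G$ are bounded by $C$ and are $C$-Lipschitz, so this expectation is within $Cu_i$ of $(\bE\tA_i)\pi(G)$. Thus $d_{i+1}(\tA_i\bS_{i+1}^\bT)\leq C(e_i+u_i)$. The transpose obeys the same bound, and (\ref{eq:v}) follows.

It remains to sum geometric series. For distinct $r,s\in(0,1]$,
\begin{align*}
\sum_{t=0}^{i-1}r^{i-1-t}s^t\leq\frac{\max\{r,s\}^i}{|r-s|}.
\end{align*}
Since $\mu\nu\leq\mu K\leq\delta/4$, the rates satisfy $\rho<\alpha_0<\beta<1$, with consecutive gaps at least $\delta/2$, $\mu\nu/2$, and $\mu\nu$. The bracket in (\ref{eq:v}) is at most $C$. We now obtain in turn
\begin{align*}
u_i+v_i&\leq C(\mu+\rho^i)&&\text{by (\ref{eq:u}), (\ref{eq:v})},\\
e_i+z_i&\leq C(\mu+\beta^i)&&\text{by (\ref{eq:e}), (\ref{eq:z})},\\
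v_i&\leq C(\mu^2+\mu\beta^i+\rho^i)&&\text{by (\ref{eq:v})},\\
z_i&\leq C(\mu^2+\mu\beta^i+\alpha_0^i)&&\text{by (\ref{eq:z})}.
\end{align*}
Since $\beta^2\leq\alpha_0$, we have $2\mu\beta^i\leq\mu^2+\alpha_0^i$, and (\ref{eq:trace}) gives (\ref{eq:main}).

Finally, with $C$ as in (\ref{eq:main}), define $\alpha\in[\alpha_0,1)$ by
\begin{align}
1-\alpha\triangleq\frac{1-\alpha_0}{1+C\mu^2/(Nc)}.\label{eq:alpha}
\end{align}
As $\Tr\R=\Tr\R'>0$, we have $\mu^2/c=O(\mu)$, and so $\alpha=1-2\mu\nu+O(\mu^2)$. By (\ref{eq:Nc}), $Nc+C\mu^2=(\nu/\kappa)\mu^2\gamma/(1-\alpha)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}
Fix $k$ and $\theta\neq\theta^\star$. Let $\bm y_i\in[-b,b]^N$ collect the agents' log-likelihood ratios of $\theta^\star$ to $\theta$ at time $i$. Iterating (\ref{eq:ar}) with reference state $\theta^\star$ gives
\begin{align}
\log\frac{\bm\psi_{k,i}(\theta^\star)}{\bm\psi_{k,i}(\theta)}\geq-b\rho^i+\delta\sum_{t=0}^{i-1}\rho^t\big[(A_\star^\bT)^t\bm y_{i-t}\big]_k.\label{eq:sum}
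\end{align}
The entries of $\bE\bm y_1$ are KL divergences. They are nonnegative, and by Assumption~\ref{asm:id} they are not all zero. By Assumption~\ref{asm:net}, some power $A_\star^{t_0}$ has positive entries. Hence there is $h>0$, independent of $\delta$ and common to all $\theta$, such that every entry of $(A_\star^\bT)^{t}\bE\bm y_1$ is at least $4h$ for $t=t_0$. Further averaging preserves this for $t>t_0$.

If $\delta\leq1/(2t_0)$, then $\rho^{t_0}\geq1/2$. For large $i$, the right side of (\ref{eq:sum}) therefore has mean at least $4h(\rho^{t_0}-\rho^i)-b\rho^i\geq h$.

Hoeffding's inequality~\cite{hoeffding} states that a sum of independent variables, bounded in absolute value by numbers $b_t$, falls at least $h$ below its mean with probability at most $\exp(-h^2/(2\sum_tb_t^2))$. Here $b_t=b\delta\rho^t$ and $\sum_tb_t^2\leq b^2\delta$. So the left side of (\ref{eq:sum}) is nonpositive with probability at most $e^{-4\omega/\delta}$, where $\omega\triangleq h^2/(8b^2)$. A wrong vote requires this event for one of the $NM$ pairs $(k,\theta)$.\hfill$\square$

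\section{Proofs for Remarks~\ref{rem:typo} and~\ref{rem:sharp}}\label{app:extra}
\textit{Convergence of the MSD.} Start a second copy of (\ref{eq:ar}) and (\ref{eq:err}), marked by $\circ$, from the same initial values at time $-1$. Drive it by fresh observations at time $0$ and by the original ones afterwards. Then $\tA_i^\circ$ has the law of $\tA_{i+1}$, and $\|\blambda_i^\circ-\blambda_i\|\leq C\rho^i$. The difference $\tA_i^\circ-\tA_i$ obeys the recursion of Lemma~\ref{lem:stab} with
\begin{align*}
\bV_{i+1}=(\bH_i-\bH_i^\circ)\tA_i^\circ+\bS_{i+1}-\bS_{i+1}^\circ,
\end{align*}
so that $\|\bV_{i+1}\|_{L^2}\leq C\rho^i$. Taking $j=\lfloor i/2\rfloor$ in that lemma shows that consecutive values of $\|\tA_i\|_{L^2}$ differ by exponentially small amounts.

\textit{Two hypotheses.} For $M=1$, the matrix $\R$ is a scalar, and the difference in (\ref{eq:cancel}) equals $c\mu^2(\bH_i^2-K\bH_i)=O(\mu^3)$. The proof of (\ref{eq:z}) therefore applies to $-\bF_i$ as well, with an additional term $C\mu^3$. Since $\limsup_iv_i\leq C\mu^2$, we get $\limsup_i\|\bE\bF_i\|\leq C\mu^2$. The limiting MSD is thus $Nc+O(\mu^2)$.

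\textit{The transposition.} Take $N=2$, $M=1$, $\delta=1/2$, and all weights equal to $1/2$. Each agent observes a coin with bias $3/5$ under $\theta_0=\theta^\star$ and $2/5$ under $\theta_1$. Each entry of $\bL_i$ has variance $\sigma^2=\frac{24}{25}\log^2\frac32$ and squared mean $\sigma^2/24$. Hence $\R=2\sigma^2$ and $\R'=\sigma^2I$. Since $A_\star$ is an orthogonal projection, (\ref{eq:ar}) gives
\begin{align*}
\lim_{i\to\infty}\bE\blambda_i\blambda_i^\bT=\frac{\sigma^2}{4}\Big(I+\frac13A_\star\Big)+\frac{\sigma^2}{12}A_\star,
\end{align*}
so $\kappa/\nu=5/3$. The limiting MSD is $\mu\sigma^2/2+O(\mu^2)$. With $\R'$ in place of $\R$, the right side of (\ref{eq:goal}) would be only $5\mu\sigma^2/12+O(\mu^2)$.

\end{document}
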